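# LINE SEARCH ALGORITHMS WITH OPTIMAL COST FOR DERIVATIVES OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of evaluations needed to find a step that satisfies the sufficient decrease and curvature conditions, with fixed parameters $0<\mu<\eta<1$, in a given bracketing interval. The scaled derivative has Lipschitz constant $\kappa\to\infty$ and total variation at most $V\ge2$. If $V=o(\log\kappa)$, the optimal worst-case number is $(2+o(1))\log\kappa/\log((\log\kappa)/V)$. If $V/\log\kappa\to\infty$, it is $(1+o(1))\log_2\kappa$, the cost of bisection. We also find the leading term for convex functions when $\log V=o(\log\kappa)$. The upper bounds are attained by deterministic searches that keep the updating rule of Moré and Thuente and change only the trial values. The lower bounds hold for randomized searches that can evaluate derivatives of all orders.

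## 1 Introduction

Let $\phi$ be continuously differentiable on $[0,\alpha_{max}]$ with $\phi'(0)<0$, and fix $0<\mu<\eta<1$. A step $\alpha>0$ is *acceptable* if

$$\phi(\alpha)\le\phi(0)+\mu\phi'(0)\alpha,\qquad |\phi'(\alpha)|\le\eta|\phi'(0)|. \tag{1.1}$$

The search of Moré and Thuente [7] finds such a step by interpolation, with bisection as a safeguard. Its convergence proof rests on the safeguard, while its numerical results show interpolation doing better than bisection. We ask how much better than bisection any choice of trial values can be guaranteed to do.

We scale the problem so that $\alpha_{max}=1$, $\phi(0)=0$, and $\phi'(0)=-1$, and we set $\psi(\alpha)=\phi(\alpha)+\mu\alpha$. We make the bracketing assumption of [7, (2.7)], namely

$$\psi(1)>0\quad\text{or}\quad\psi'(1)\ge0. \tag{1.2}$$

Let $\mathcal F(\kappa,V)$ consist of all such functions for which $\phi'$ has Lipschitz constant at most $\kappa$ and total variation at most $V$. Let $\mathcal C(\kappa,V)$ consist of its convex members. For smooth functions in the original variables, the two restrictions are

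$$\alpha_{max}\max|\phi''|\le\kappa|\phi'(0)|,\qquad \int_0^{\alpha_{max}}|\phi''|\le V|\phi'(0)|.$$

These parameters can have very different sizes. When the corners of a piecewise linear function are rounded on a small scale, $\kappa$ is large but $V$ stays bounded. The convex test functions of [7, Section 5] are of this kind.

A search evaluates $\phi$ and $\phi'$ at a sequence of trial values, and its *cost* is the number of trials up to and including the first acceptable one. Let $N(\kappa,V)$ and $N_c(\kappa,V)$ be the least worst-case costs on $\mathcal F(\kappa,V)$ and $\mathcal C(\kappa,V)$. Throughout, $\log$ has base 2 and

$$\Lambda=\log\kappa .$$

We let $\kappa\to\infty$ and allow $V\ge2$ to depend on $\kappa$. Implied constants depend only on $\mu$ and $\eta$. Our main result is

$$N(\kappa,V)\sim\begin{cases}\dfrac{2\Lambda}{\log(\Lambda/V)}&\text{if }V/\Lambda\to0,\\[2ex] \Lambda&\text{if }V/\Lambda\to\infty.\end{cases} \tag{1.3}$$

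Bisection can be beaten by an unbounded factor exactly when $V=o(\log\kappa)$. For convex functions we prove that

$$N_c(\kappa,V)\sim\max\left\{\frac{2\Lambda}{\log\Lambda},\ \frac{\Lambda}{\log(\Lambda/\log V)}\right\}\qquad\text{if }\log V=o(\Lambda). \tag{1.4}$$

For bounded $V$, both costs are asymptotic to $2\log\kappa/\log\log\kappa$, so convexity does not even improve the constant. For convex functions this formula persists up to $V=2^{\sqrt\Lambda}$. Randomization and higher derivatives do not change any of these results.

Earlier work on related problems gives logarithmic bounds. Al-Baali and Fletcher [1] and Moré and Thuente [7] established termination of searches for (1.1), and Fridovich-Keil and Recht [3] bounded the cost of a version based on bisection. Chewi, Bubeck, and Salim [2] showed that finding an $\epsilon$-stationary point of a smooth univariate function takes $\Theta(\log(1/\epsilon))$ evaluations of the function and its derivative. Zhou and Suzuki [11] treated higher orders of smoothness. For convex functions, Orseau and Hutter [9] used tangent lines to improve on bisection, with a guaranteed reduction by a factor of at least two per trial.

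Several of our tools come from other sources. The intersection of two tangents is the trial value of Kelley's method [4], and it is an ingredient of the search of Lemaréchal and Mifflin [6]. Kong and Lewis [5] charged bisection steps to the nonconvexity of the discarded intervals when searching for a negative derivative. Trading a decrease in slope against a decrease in error is the basis of Radzik's analysis [10] of Newton's method, and that argument is known to give bounds of the form $\log/\log\log$. See also [12] for minimax root finding for monotone concave functions. We therefore regard the order of the convex upper bound as an instance of a known argument. The contributions here are the search for nonconvex functions, the lower bounds for (1.1), and the constants and thresholds in (1.3) and (1.4). The lower bounds use nested constructions in the manner of Nemirovski and Yudin [8], and two of them use a hidden rise in the function, as in [2].

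Section 2 presents a search that attains the first bound in (1.3). Its trial values do not depend on $\kappa$, $V$, or $\eta$. Section 3 treats convex functions, and Section 4 proves the lower bounds and completes the proofs of (1.3) and (1.4). Section 5 contains two examples with $V=2$. In the first, the search of [7] reduces exactly to bisection. The second shows that the assumption $\mu<\eta$ cannot be dropped.

## 2 The Search Algorithm

We begin with the facts that we need from [7, Section 2]. An interval $I$ with endpoints $\alpha_l$ and $\alpha_u$, in either order, is a *bracket* if

$$\psi(\alpha_l)\le\min\{0,\psi(\alpha_u)\},\qquad\psi'(\alpha_l)(\alpha_u-\alpha_l)<0.$$

By [7, Theorem 2.1], a bracket contains an $\alpha^*$ with $\psi(\alpha^*)\le\psi(\alpha_l)$ and $\psi'(\alpha^*)=0$. If an interior trial value $\alpha_t$ is not acceptable, the following rule produces a smaller bracket.

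**Updating Algorithm.** Replace $(\alpha_l,\alpha_u)$ by

- $(\alpha_l,\alpha_t)$ if $\psi(\alpha_t)>\psi(\alpha_l)$;
- $(\alpha_t,\alpha_u)$ if $\psi(\alpha_t)\le\psi(\alpha_l)$ and $\psi'(\alpha_t)(\alpha_l-\alpha_t)>0$;
- $(\alpha_t,\alpha_l)$ otherwise.

Set $\tau=\eta-\mu$. Any $\alpha>0$ with $\psi(\alpha)\le0$ and $|\psi'(\alpha)|\le\tau$ is acceptable. Our searches start with the trial value 1, and if it is rejected, then (1.2) shows that $[0,1]$ is a bracket. Until termination, $\alpha_l$ is either zero or a rejected trial value. Hence

$$|\psi'(\alpha_l)|>\tau,\qquad |I|\ge|\alpha_l-\alpha^*|>\tau/\kappa. \tag{2.1}$$

In particular, bisection has cost at most $\log(\kappa/\tau)+2$.

For any interval $I=[a,b]$ define

$$s=\frac{\psi(b)-\psi(a)}{b-a},\qquad P=s-\psi'(a),\qquad Q=\psi'(b)-s,\qquad M=P^++Q^+,$$

where $x^+=\max\{x,0\}$. Suppose that $I$ is a bracket generated by the search. If $\alpha_l=a$, then $s\ge0$ and $P>s+\tau$. If $\alpha_l=b$, then $s\le0$ and $Q>|s|+\tau$. In both cases

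$$M>|s|+\tau, \tag{2.2}$$

and we can define the *predicted step*

$$c(I)=a+\frac{Q^+}{M}(b-a).$$

When $P$ and $Q$ are positive, $c(I)$ is the point where the tangents at $a$ and $b$ meet. Otherwise it is an endpoint.

We want to show that the prediction can be poor only a limited number of times. Without convexity, the variation responsible for a poor prediction may remain inside the new bracket, so it is not enough to count the variation on discarded intervals. We use a potential that also accounts for the variation already visible in the endpoint data. Let

$$H(y)=\int_0^y\frac{dx}{\tau+|x|},\qquad d(x,y)=|H(x)-H(y)|.$$

Write $W(I)$ for the total variation of $H\circ\psi'$ on $I$, set $W=W([0,1])$, and define

$$D(I)=d(\psi'(a),s)+d(s,\psi'(b)),\qquad B(I)=2W(I)-D(I).$$

The mean value theorem gives $D(I)\le W(I)$, and thus $0\le B(I)\le2W$. Moreover,

$$W\le V/\tau\ \text{ on }\mathcal F(\kappa,V),\qquad W\le2\ln(1+V/\tau)\ \text{ on }\mathcal C(\kappa,V). \tag{2.3}$$

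**Theorem 2.1** *If $J\subset I$ are nondegenerate closed intervals, then $B(J)\le B(I)$. If, in addition, $I$ satisfies* (2.2) *and the distance from $c(I)$ to $J$ is at least $\delta|I|$, where $0<\delta\le1$, then*

$$B(J)\le B(I)-\delta/3.$$

**Proof.** Reflection of the $\alpha$ axis preserves $B$, interchanges $P$ and $Q$, and reflects $c(I)$. Since we can move one endpoint at a time, it suffices to prove the first assertion for $J=[a,x]$ with $a<x<b$. Given the first assertion, it suffices to prove the second for $J=[a,x]$ with $x\le c(I)-\delta|I|$.

Let $s_1$ and $s_2$ be the secant slopes of $\psi$ on $[a,x]$ and $[x,b]$, and write $g_a=\psi'(a)$ and $g_b=\psi'(b)$. Since $W(\cdot)$ is additive and $W([x,b])\ge D([x,b])$,

$$B(I)-B(J)\ge D([x,b])+\big(D([a,x])+D([x,b])-D(I)\big).$$

The slope $s$ lies between $s_1$ and $s_2$, so

$$d(s_1,\psi'(x))+d(\psi'(x),s_2)\ge d(s_1,s)+d(s,s_2).$$

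Together with $d(s,s_2)+d(s_2,g_b)\ge d(s,g_b)$, this yields

$$B(I)-B(J)\ge d(s_2,g_b)+\big(d(g_a,s_1)+d(s_1,s)-d(g_a,s)\big). \tag{2.4}$$

Both terms are nonnegative, which proves the first assertion.

For the second assertion, write $x=a+\theta|I|$ with $0<\theta\le Q^+/M-\delta$. In particular, $Q>0$. Set $g=\min\{g_a,s\}=s-P^+$. Since $s=\theta s_1+(1-\theta)s_2$,

$$\theta(g-s_1)+(1-\theta)(g_b-s_2)=Q-\theta M\ge\delta M.$$

Thus $g_b-s_2\ge\delta M$ or $g-s_1\ge\delta M$. By (2.2), both $\tau+|g_b|$ and $\tau+|g|$ are at most $2M$. Hence $H'\ge1/(3M)$ at all points within $\delta M$ of $g_b$ or $g$.

If $g_b-s_2\ge\delta M$, the first term in (2.4) is at least $\delta/3$. If $g-s_1\ge\delta M$, the second term equals $2d(s_1,g)$ and is at least $2\delta/3$. ■

The search tries to enclose the bracket in a small window around $c(I)$. The width of the window is set by the numbers $n_s$ and $n_f$ of past successes and failures. Every trial value is tested for (1.1), and every rejected interior trial value is passed to the updating algorithm.

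**Search Algorithm.** Try $\alpha=1$. Set $I=[0,1]$ and $n_s=n_f=0$. Repeat the following round.

1. Set $r=n_s/(n_f+1)$, $\ \delta=2^{-2-r}$, and $R=[c(I)-\delta|I|,\ c(I)+\delta|I|]$.
2. For each endpoint of $R$ in turn, try it if it is interior to the current bracket.
3. If the current bracket is contained in $R$, increase $n_s$ by one. Otherwise increase $n_f$ by one and try the midpoint of the current bracket.
4. Let $I$ be the current bracket.

**Theorem 2.2** *Let $\phi\in\mathcal F(\kappa,V)$ with $\kappa\ge1$, and set $\lambda=\log(\kappa/\tau)$. The cost of the search algorithm is at most $3\lambda+4$. For every real $t\ge1$ it is also at most*

$$\Big(2+\frac3t\Big)\frac\lambda t+200\,t^2\,2^t(W+1). \tag{2.5}$$

**Proof.** Let $S$ and $F$ be the numbers of successful and failed rounds completed before termination. The cost is at most $2S+3F+4$. Every completed round at least halves the bracket, so (2.1) gives $S+F\le\lambda$. This proves the first bound.

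After step 2, neither endpoint of $R$ is interior to the current bracket. In a failed round this bracket is therefore at distance at least $\delta|I|$ from $c(I)$. Theorem 2.1 shows that $B$ never increases, and that it drops by at least $2^{-2-t}/3$ in each failed round with $r\le t$. The number of such rounds is thus at most

$$A=24\cdot2^tW.$$

Immediately after a failed round with $r>t$ we have $n_f<n_s/t$. By considering the last such round, if there is one, we see that at all times

$$n_f\le n_s/t+A. \tag{2.6}$$

Once $n_s\ge t^2(A+1)$, inequality (2.6) gives

$$r\ge\frac1{1/t+1/t^2}\ge t-1,$$

and each further success multiplies the length of the bracket by at most $2\delta\le2^{-t}$. Hence (2.1) implies that

$$S\le t^2(A+1)+1+\lambda/t.$$

By (2.6), the cost is at most

$$(2+3/t)S+3A+4\le(2+3/t)\lambda/t+8t^2A+14t^2,$$

and this is bounded by (2.5). ■

We express the consequences in terms of

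$$\ell=\log\Big(2+\frac\Lambda V\Big),\qquad\ell_c=\log\Big(2+\frac\Lambda{\log V}\Big). \tag{2.7}$$

**Theorem 2.3** *The search algorithm has cost $O(\Lambda/\ell)$ on $\mathcal F(\kappa,V)$ and cost $O(\Lambda/\ell_c)$ on $\mathcal C(\kappa,V)$. If $V=o(\Lambda)$, its cost on $\mathcal F(\kappa,V)$ is at most $(2+o(1))\Lambda/\ell$.*

**Proof.** For bounded $\ell$, use the bound $3\lambda+4$. For large $\ell$, take $t=\ell-4\log\ell$. By (2.3), the second term of (2.5) is $O(\Lambda/\ell^2)$, while the first term is $(2+O((\log\ell)/\ell))\Lambda/\ell$. For convex functions, repeat the argument with $\ell_c$ and the second estimate in (2.3). ■

The Lipschitz constant entered these proofs only through the lower bound on $|I|$. If the acceptable steps form an interval of length $\epsilon>0$, as they do for convex $\phi$, then every bracket contains this interval, because it contains an acceptable step and its endpoints are not acceptable. Theorem 2.2 then holds with $\lambda=\log(1/\epsilon)$. This gives a precise form to the observation in [7, Section 5] that the cost is tied to the measure of the acceptable set.

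## 3 Search on a Convex Function

Theorem 2.3 gives the right order for convex functions. To obtain the right constant for large $V$ we use the *tangent search*, which tries $\alpha=1$ and afterward always tries $c(I)$. This is Kelley's method applied to $\psi$.

**Theorem 3.1** *If $\log V=o(\Lambda)$, the cost of the tangent search on $\mathcal C(\kappa,V)$ is at most*

$$(1+o(1))\max\{2\Lambda/\log\Lambda,\ \Lambda/\ell_c\}.$$

**Proof.** For the bracket $[a,b]$ write

$$p=-\psi'(a),\qquad q=\psi'(b),\qquad u=c(I)-a,\qquad v=b-c(I).$$

By convexity, $\psi\le0$ wherever $\psi'\le0$. Since the endpoints are not acceptable, $\tau<p\le1$ and $0<q\le V$. The definition of $c(I)$ gives

$$(p+q)u=\int_a^b(q-\psi'),\qquad(p+q)v=\int_a^b(\psi'+p).$$

Each integrand is nonnegative, has Lipschitz constant at most $\kappa$, and varies between $0$ and $p+q$. Hence

$$u,v\ge\frac{p+q}{2\kappa}\ge\epsilon\equiv\frac\tau{2\kappa}. \tag{3.1}$$

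Call a rejected interior trial a *right step* if it replaces $b$, and a *left step* if it replaces $a$. A subscript $+$ denotes an updated quantity. In a right step at $c=c(I)$,

$$(p+q_+)v_+=(p+q)v-\int_c^b(\psi'+p)\le(q-q_+)v.$$

This calculation and its mirror image show that

$$\begin{aligned}\frac{v_+}v&\le\frac{q-q_+}{p+q_+},&u_++v_+&=u&&\text{in a right step},\\ \frac{u_+}u&\le\frac{p-p_+}{p_++q},&u_++v_+&=v&&\text{in a left step}.\end{aligned} \tag{3.2}$$

In particular, right steps do not increase $u$, and left steps do not increase $v$.

The ratios in (3.2) are at most $e^x-1$, where $x$ is the decrease in $\ln(\tau+q)$ for a right step and the decrease in $\ln p$ for a left step. From $e^x-1\le xe^x$ and $\log y\le y$ we obtain

$$\log(e^x-1)\le-t+2^{t+1}x,\qquad x>0,\quad t\ge1. \tag{3.3}$$

Define $\Gamma$ by $\log\Gamma=(\log\Lambda)^2$. The first phase of the search consists of the steps that begin with $q>\Gamma$, and the second phase consists of the remaining steps. Either phase may be empty. Let $L_i$ and $R_i$ count the left and right steps in phase $i$, and let $v_1$ be the value of $v$ at the end of the first phase. Set

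$$t_1=\ell_c-2\log\ell_c,\qquad t_2=\log\Lambda-3\log\log\Lambda.$$

In the first phase, every left step divides $u$ by at least $\Gamma$. By (3.1), $L_1=O(\Lambda/(\log\Lambda)^2)$. The values of $x$ in the right steps have sum $O(\log V)$, so (3.3) gives

$$t_1R_1\le\log(1/v_1)+O(2^{t_1}\log V)=\log(1/v_1)+o(\Lambda).$$

In the second phase, the values of $x$ in the right steps have sum at most $\ln(1+\Gamma/\tau)$. Thus

$$t_2R_2\le\log(v_1/\epsilon)+O(2^{t_2}\log\Gamma)=\log(v_1/\epsilon)+o(\Lambda).$$

The same bound on the sum shows that $v\le(1+\Gamma/\tau)v_1$ throughout this phase. By (3.2), $u\le(1+\Gamma/\tau)v_1$ just after its first left step. The values of $x$ in the left steps have sum at most $\ln(1/\tau)$, and therefore

$$t_2(L_2-1)\le\log(v_1/\epsilon)+O(\log\Gamma+2^{t_2})=\log(v_1/\epsilon)+o(\Lambda).$$

The cost is at most $L_1+R_1+L_2+R_2+2$. The result follows because $t_1\sim\ell_c$, $\ t_2\sim\log\Lambda$, and the nonnegative numbers $\log(1/v_1)$ and $\log(v_1/\epsilon)$ have sum $\Lambda+O(1)$. ■

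## 4 Lower Bounds

In this section a search is any measurable rule for choosing trial values from past information. It need not maintain a bracket, it may know $\kappa$ and $V$, and each trial returns derivatives of all orders. We construct random $C^\infty$ functions on which every deterministic search has large expected cost. Conditioning on the random choices of a search then gives the same lower bound for the worst-case expected cost of randomized searches.

The functions are obtained by smoothing. Fix an even $C^\infty$ probability density $\omega$ that is supported in $[-1,1]$, is nonincreasing on $[0,1]$, and has $\omega(0)\le1$. Let $\omega_h(x)=\omega(x/h)/h$. If $f$ is continuous and piecewise linear on $\mathbb R$ and $\phi=f*\omega_h$, then $\phi'(\alpha)$ is an average of $f'$ over $[\alpha-h,\alpha+h]$. Smoothing preserves convexity and does not increase the variation of the derivative. Since $\int|\omega'|\le2$,

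$$|\phi''|\le2\sup|f'|/h. \tag{4.1}$$

The first construction explains the constant 2. The position of a corner depends on two lines, and a trial reveals only one of them.

Fix $0<\rho\le1/8$ and numbers $p_k,q_k\ge(1+\eta)/2$ for $0\le k\le n$, with $p_0=1$. Assume that

$$\xi_k=\frac{p_k-p_{k+1}}{p_{k+1}+q_{k+1}},\qquad\zeta_k=\frac{q_k-q_{k+1}}{p_{k+1}+q_{k+1}}$$

have absolute values at most $1/8$. Let $w_k=\rho^k/8$, and let all $X_k,Y_k$ be independent and uniform on $[1,2]$.

Let $f_0$ satisfy $f_0(0)=0$ and have slopes $-p_0$ and $q_0$ on the two sides of $z_0=1/2$. Suppose that $f_k$ has slopes $-p_k$ and $q_k$ on the two halves of

$$J_k=[z_k-3w_k,\ z_k+3w_k].$$

Let $f_{k+1}$ agree with $f_k$ outside $[z_k-X_kw_k,\ z_k+Y_kw_k]$. Inside this interval, let it have slope $-p_{k+1}$ up to a point $z_{k+1}$ and slope $q_{k+1}$ afterward. Continuity determines the new corner:

$$z_{k+1}=z_k+(\xi_kX_k-\zeta_kY_k)w_k. \tag{4.2}$$

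Since $|z_{k+1}-z_k|\le w_k/2$, we have $J_{k+1}\subset(z_k-w_k,z_k+w_k)$, and the construction can continue. Finally, set $\phi=f_n*\omega_h$ with $h=w_n$.

This function has $\phi(0)=0$, $\phi'(0)=-1$, and $\phi'(1)>0$, so (1.2) holds. If all $p_k,q_k\le G$, then (4.1) shows that $|\phi''|\le\kappa$ for

$$n=\left\lfloor\frac{\Lambda-\log(16G)}{\log(1/\rho)}\right\rfloor. \tag{4.3}$$

**Theorem 4.1** *Let $K\ge18$. If $|\zeta_k|\ge K\rho$ for all $k<n$, every search has expected cost at least $(1-6/K)n$ on this random function. If also $|\xi_k|\ge K\rho$ for all $k<n$, the expected cost is at least $2(1-18/K)n$.*

**Proof.** Let $T_k$ be the index of the first trial in $J_k$. These indices are nondecreasing. Since $f_n'<-\eta$ to the left of $z_n$ and $f_n'>\eta$ to the right, every acceptable step lies in $J_n$. The cost is thus at least $T_n$, and we may assume that $T_n$ is almost surely finite.

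Condition on $X_j,Y_j$ for $j<k$. Since $f_n=f_k$ outside $[z_k-2w_k,z_k+2w_k]$, this fixes $\phi$ outside $J_k$. It therefore fixes $T_k$ and the trial value $x$ with that index.

By (4.2), even when $X_k$ is also given, $z_{k+1}$ is uniform on an interval of length $|\zeta_k|w_k\ge Kw_{k+1}$. Hence any point that depends only on $X_k$ lies in $J_{k+1}$ with probability at most $6/K$. This applies to $x$, so

$$\mathbb E(T_{k+1}-T_k)\ge1-6/K.$$

Summing over $k$ proves the first assertion.

Under the additional assumption, any point that depends only on $Y_k$ also lies in $J_{k+1}$ with probability at most $6/K$. Let $f^L$ agree with $f_k$ up to $z_k-X_kw_k$ and have slope $-p_{k+1}$ from there on. This function depends only on $X_k$, and $\phi=f^L*\omega_h$ to the left of $J_{k+1}$. Consequently, there is a point $x^L$, depending only on $X_k$, that is the next trial whenever $x$ lies to the left of $J_{k+1}$. Similarly, there is a point $x^R$, depending only on $Y_k$, that is the next trial whenever $x$ lies to the right.

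If $T_{k+1}\le T_k+1$, then one of $x,x^L,x^R$ lies in $J_{k+1}$. This event has probability at most $18/K$. Thus $\mathbb E(T_{k+1}-T_k)\ge2(1-18/K)$, and we sum again. ■

The second construction spends more variation to remove nearly all the benefit of interpolation. It uses a standard counting argument. Suppose that one of $2^m$ disjoint cells is chosen uniformly at random, and that the response to a trial outside this cell is determined by the trial value and the side on which the cell lies. Until the cell is hit, the first $j$ trials follow a binary tree with at most $2^j-1$ nodes. They hit the cell with probability less than $2^{j-m}$. Hence

$$\mathbb E(\text{number of trials before the first hit})\ge\sum_{j=1}^m(1-2^{j-m})\ge m-2. \tag{4.4}$$

**Theorem 4.2** *If $V/\Lambda\to\infty$, every search has worst-case expected cost at least $(1-o(1))\Lambda$ on $\mathcal F(\kappa,V)$.*

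**Proof.** Set

$$m=\left\lfloor\log\min\Big\{\frac V{16\Lambda},\Lambda\Big\}\right\rfloor,\qquad n=\left\lfloor\frac{\Lambda-6}{m+2}\right\rfloor-1,\qquad w_k=2^{-2-(m+2)k}.$$

Then $m\to\infty$ and $m=o(\Lambda)$. We construct functions $f_k$ that equal $-\alpha$ for $\alpha\le z_k$ and equal $\alpha-2z_k$ on $[z_k,z_k+w_k]$. Start with $z_0=1/4$, $\ f_0(\alpha)=|\alpha-z_0|-z_0$, and $C_0=[0,1]$.

Divide $[z_k,z_k+w_k)$ into $2^m$ equal half-open cells, choose one uniformly, and write it as

$$C_{k+1}=[z_{k+1}-w_{k+1},\ z_{k+1}+3w_{k+1}).$$

The requirements above define $f_{k+1}$ up to $z_{k+1}+w_{k+1}$. Let it agree with $f_k$ from $z_{k+1}+2w_{k+1}$ on, and interpolate linearly in between. The interpolating piece has slope

$$1+2(z_{k+1}-z_k)/w_{k+1}\in[1,\ 1+8\cdot2^m].$$

Set $\phi=f_n*\omega_h$ with $h=w_n/2$. The variation of $\phi'$ is at most $2+16n2^m\le V$, and (4.1) gives $|\phi''|\le36\cdot2^{(m+2)(n+1)}\le\kappa$. Also $\phi(0)=0$, $\phi'(0)=-1$, and $\phi'(1)=1$. Hence $\phi\in\mathcal F(\kappa,V)$. All acceptable steps lie in $C_n$, because $|\phi'|\ge1$ outside $[z_n-h,z_n+h]$.

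Near any point to the left of $C_{k+1}$ we have $\phi(\alpha)=-\alpha$, and near any point to its right we have $\phi=f_k*\omega_h$. Let $T_k$ be the index of the first trial in $C_k$. Conditioning on $C_1,\dots,C_k$ fixes the search up to the choice of that trial, and (4.4) applies from that trial on. Thus $\mathbb E(T_{k+1}-T_k)\ge m-2$, and the expected cost is at least $n(m-2)=(1-o(1))\Lambda$. ■

We can now prove the main results. Recall that $\ell$ and $\ell_c$ are defined by (2.7).

**Theorem 4.3** *Fix $0<\mu<\eta<1$, and let $\kappa\to\infty$ with $V\ge2$. Then*

$$N(\kappa,V)=\Theta(\Lambda/\ell),\qquad N_c(\kappa,V)=\Theta(\Lambda/\ell_c)$$

*uniformly in $V$, and* (1.3) *and* (1.4) *hold in the ranges stated there. The same conclusions hold for the optimal worst-case expected costs of randomized searches, even if they receive all derivatives that exist at each trial value.*

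**Proof.** The upper bounds follow from Theorems 2.3 and 3.1 and the bound for bisection after (2.1). Theorem 4.2 gives the lower bound when $V/\Lambda\to\infty$. The remaining lower bounds come from two choices of slopes in Theorem 4.1. In both, $n$ is given by (4.3), so $n\le\Lambda$.

For the first choice, take $G=1$ and

$$\delta=\frac{(1-\eta)\min\{V,\Lambda\}}{8\Lambda},\qquad K=\max\{\ell,36\},\qquad\rho=\frac\delta{2K}.$$

If $V\le4$, set $p_k=q_k=1-k\delta$. These numbers are at least $(1+\eta)/2$, the function is convex, and its derivative has variation 2. If $V>4$, let $p_k=q_k$ alternate between $1$ and $1-\delta$. The variation is then at most $2+2n\delta\le2+V/4\le V$. In both cases

$$K\rho=\delta/2\le|\xi_k|=|\zeta_k|\le\delta\le1/8,\qquad\log(1/\rho)=\ell+O(1+\log\ell).$$

The second assertion of Theorem 4.1 gives the lower bound $\Omega(\Lambda/\ell)$ on $\mathcal F(\kappa,V)$, and the lower bound $(2-o(1))\Lambda/\ell$ when $V=o(\Lambda)$. This completes the proof for $N$.

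The case $V=2$ of this construction gives the lower bound $(2-o(1))\Lambda/\log\Lambda$ on every class $\mathcal C(\kappa,V)$. That settles the convex case for $V<4$. For $V\ge4$ we make a second choice:

$$G=\min\{V,\sqrt\kappa\},\qquad\delta=\frac{\log G}{4\Lambda},\qquad K=\max\{\ell_c,36\},\qquad\rho=\frac\delta K,$$

$$p_k=1,\qquad1+q_k=G(1+\delta)^{-k}.$$

For large $\kappa$ we have $G\ge4$. Since $(1+\delta)^n\le e^{(\log G)/4}\le\sqrt G$, all $q_k$ are at least 1. The function is convex, and its derivative has variation $G\le V$. Moreover,

$$\xi_k=0,\qquad\zeta_k=\delta=K\rho\le1/8,\qquad\log(1/\rho)=\ell_c+O(1+\log\ell_c).$$

The first assertion of Theorem 4.1 gives the lower bound $\Omega(\Lambda/\ell_c)$, and the lower bound $(1-o(1))\Lambda/\ell_c$ when $\log V=o(\Lambda)$. Together, the two convex lower bounds give (1.4). ■

## 5 Two Examples

We first show that the trial values of [7] do not attain the optimal cost. The function is a translate of the convex part of the third test function in [7]. For $\kappa\ge4$ let

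$$\phi(\alpha)=\chi(\alpha-\tfrac23)-\tfrac23,\qquad\chi(y)=\begin{cases}|y|,&|y|\ge1/\kappa,\\ \frac12(\kappa y^2+1/\kappa),&|y|\le1/\kappa.\end{cases} \tag{5.1}$$

This function belongs to $\mathcal C(\kappa,2)$.

We need two rules from [7, Sections 3 and 4]. Once a trial has $\psi\le0$ and $\phi'>0$, that search uses $\phi$ in place of $\psi$. When $\phi(\alpha_t)\le\phi(\alpha_l)$ and the derivatives at these points have opposite signs, it computes the secant step for $\phi'$ and the minimizer of the cubic Hermite interpolant, and takes whichever is farther from $\alpha_t$.

**Theorem 5.1** *Let $\mu\le1/3$. On the function* (5.1)*, the search of* [7] *with bounds $0$ and $1$ and initial trial $\alpha_0=1$ has cost greater than $\log\kappa-1$.*

**Proof.** Since $\psi(1)=\mu-1/3\le0$ and $\phi'(1)=1$, the search uses $\phi$ from the start. Put $\alpha_{-1}=0$. We claim that

$$\alpha_k=\tfrac23+\tfrac13\left(-\tfrac12\right)^k$$

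as long as the preceding trials are at distance at least $1/\kappa$ from $2/3$.

Suppose that $\alpha_l=\alpha_{k-1}$ and $\alpha_t=\alpha_k$ have this form and are at such a distance. Then $\phi(\alpha_t)<\phi(\alpha_l)$, and the new endpoints $(\alpha_l,\alpha_u)$ are $(\alpha_k,\alpha_{k-1})$. In the direction from $\alpha_{k-1}$ to $\alpha_k$, the endpoint derivatives are $-1$ and $1$, and the secant slope of $\phi$ is $-1/3$.

The secant step for $\phi'$ is therefore the midpoint. The derivative of the cubic at the midpoint is $\frac32(-\frac13)<0$, so its minimizer lies between the midpoint and $\alpha_k$. The search thus selects the midpoint, and the bisection safeguard cannot change this choice. This proves the claim.

Every trial with $0\le k\le\log(\kappa/3)$ has $|\phi'(\alpha_k)|=1$ and is rejected. The bound follows. ■

With these settings, the worst-case cost of the search of [7] on $\mathcal C(\kappa,2)$ exceeds the optimum by a factor of at least $(\frac12-o(1))\log\log\kappa$. This factor grows slowly, and we make no claim about performance at ordinary floating-point tolerances.

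The results of [7] are phrased in terms of the set $T(\mu)$ of steps that satisfy (1.1) with $\eta=\mu$. Our second example shows that a sublogarithmic cost is impossible for this set.

**Theorem 5.2** *Fix $\eta=\mu\in(0,1)$. For all sufficiently large $\kappa$, every search in the sense of Section 4 has worst-case expected cost at least $\log\kappa-10$ on $\mathcal F(\kappa,2)$.*

**Proof.** Let $m=\lfloor\Lambda\rfloor-8$ and $w=2^{-m-6}$, and take $\kappa$ so large that $m\ge1$ and $w<1-\mu$. Divide $[1/4,3/4)$ into $2^m$ half-open cells of length $32w$, and choose one uniformly. Define a continuous function $g$ with $g(0)=0$ by giving it slope $\mu-1$ on $(-\infty,w)$, slope $1/4$ on the middle half of the chosen cell, and slope $-w$ elsewhere. Set

$$\psi=g*\omega_{w/2},\qquad\phi(\alpha)=\psi(\alpha)-\mu\alpha.$$

On $[0,1]$ the function $g$ rises by $4w$ and falls by at most $2w$, so $\psi(1)>0$. The variation of $\phi'$ is at most $(1-\mu-w)+2(1/4+w)\le2$, and (4.1) gives $|\phi''|\le4/w\le\kappa$. Hence $\phi\in\mathcal F(\kappa,2)$.

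Outside the chosen cell we have $\phi'<-\mu$, so no trial there is acceptable. The response to such a trial is determined by the trial value and the side on which the cell lies. By (4.4), the expected cost is at least $m-1\ge\Lambda-10$. ■

Two leading constants remain undetermined for $\mu<\eta$: that of $N$ when $V$ has the same order as $\log\kappa$, and that of $N_c$ when $V$ is at least a fixed positive power of $\kappa$. In both cases Theorem 4.3 shows that the optimal cost has order $\log\kappa$.

## References

[1] M. Al-Baali and R. Fletcher, *An efficient line search for nonlinear least squares*, J. Optim. Theory Appl., 48 (1986), pp. 359–377.

[2] S. Chewi, S. Bubeck, and A. Salim, *On the complexity of finding stationary points of smooth functions in one dimension*, arXiv:2209.07513, 2022.

[3] S. Fridovich-Keil and B. Recht, *Approximately exact line search*, arXiv:2011.04721, 2020.

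[4] J. E. Kelley, Jr., *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math., 8 (1960), pp. 703–712.

[5] S. Kong and A. S. Lewis, *The cost of nonconvexity in deterministic nonsmooth optimization*, arXiv:2210.00652, 2022.

[6] C. Lemaréchal and R. Mifflin, *Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions*, Math. Programming, 24 (1982), pp. 241–256.

[7] J. J. Moré and D. J. Thuente, *Line search algorithms with guaranteed sufficient decrease*, Preprint MCS-P330-1092, Argonne National Laboratory, 1992; also ACM Trans. Math. Software, 20 (1994), pp. 286–307. Numbering follows the preprint.

[8] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley & Sons, 1983.

[9] L. Orseau and M. Hutter, *Line search for convex minimization*, arXiv:2307.16560, 2023.

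[10] T. Radzik, *Newton's method for fractional combinatorial optimization*, in Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, pp. 659–669.

[11] H. Zhou and T. Suzuki, *On the complexity of finding stationary points of p-th order Hölder smooth functions in one dimension*, arXiv:2610.16295, 2026.

[12] *Minimax-optimal root finding for monotone concave functions*, preprint, arXiv:2612.46638.
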